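\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}

\title{\Large\bf Variance inflation by stationarity-preserving rotations:\\
sharp orders for Galerkin drift estimation on the torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A drift component that preserves the invariant law of a Langevin
diffusion does not change the target of the Galerkin, or score-matching,
estimator of the potential. With a continuous record it cannot increase
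the asymptotic variance either. We show that with regularly spaced
observations it can, and we determine by how much. Consider a stationary
diffusion on the torus of dimension $d\ge2$, sampled at interval
$\delta\le1$, whose potential lies in the span of the trigonometric basis
of degree $M$. Over rotations of speed at most $\beta$ and linear
functionals of the estimate, the largest ratio of the asymptotic variance
to its rotation-free value has order
\[
 1+\min\bigl\{(\beta\delta q)^{2/3},\,q^{2d/(d+2)}\bigr\},
 \qquad q=\min\{M,\delta^{-1/2}\}.
\]
The constants in the upper and lower bounds depend only on the potential
and on $d$. The lower bound comes from a steady flow that resonates with
the sampling clock. In contrast, the total asymptotic energy error grows
by at most a constant factor under any rotation, and Poisson observation
times remove the inflation.
\end{abstract}

\section{Introduction}\label{sec:intro}

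We study the recovery of a smooth potential $U$ from observations
$X_0,X_\delta,\ldots,X_{(n-1)\delta}$ of the stationary diffusion
\begin{equation}\label{eq:sde}
 dX_t=\bigl(\nabla U(X_t)+b(X_t)\bigr)\,dt+\sqrt2\,dW_t,
 \qquad \nabla\cdot(e^Ub)=0,
\end{equation}
on $\T^d=\R^d/\Z^d$, $d\ge2$. We call such a field $b$ a
\emph{rotation}. The invariant law $\nu\propto e^U\,dx$ is the same for
all rotations.

Nakano \cite{nakano} analyzes a Galerkin estimator of $U$ that uses only
empirical marginals. Its stationary form is score matching
\cite{hyvarinen} and solves generator moment equations \cite{hansen}.
In \cite[\S4.2]{nakano} it is observed that a rotation leaves the
population target unchanged. An experiment with $b=\omega\cR\nabla U$,
where $\cR$ is the quarter turn of the plane, finds no trend in the
recovery error as $\omega$ grows. This matters for the telemetry data of
that paper, where roughly half of the fitted drift energy is rotational.
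We ask how far the insensitivity extends from the target to the sampling
variance.

For a continuous record it extends completely, because a rotation never
increases the asymptotic variance of a time average
\cite{hwang15,reybellet,duncan}. That theorem does not cover sampled
records. For these, the spectral gap estimate of \cite{hwang05} shows
only that the variance grows by a factor $O(1/\delta)$. We know of no
earlier work that determines the true factor.

Our main result, Theorem~\ref{thm:main}, determines its order jointly in
the sampling interval, the speed of the rotation and the size of the
basis. Let $\delta\le1$, let $U$ lie in the span of the trigonometric
basis of degree $M$, and let $n\to\infty$. The worst variance ratio
$\Lambda$, over rotations with $\|b\|_\infty\le\beta$ and linear
functionals of the estimate, satisfies
\begin{equation}\label{eq:intro}
 \Lambda\asymp1+\min\bigl\{(\beta\delta q)^{2/3},\,q^{2d/(d+2)}\bigr\},
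 \qquad q=\min\{M,\delta^{-1/2}\},
\end{equation}
with constants depending on $U$ and $d$. With $J$ basis functions,
$\delta\le M^{-2}$ and no speed limit, the loss therefore has order
$J^{2/(d+2)}$. The case $M=\infty$ holds for every smooth $U$ and is a
statement about sampled averages of arbitrary smooth functions: the
continuous-time variance reduction theorem fails by a factor of exact
order $1+\min\{(\beta^2\delta)^{1/3},\delta^{-d/(d+2)}\}$. The loss is
unbounded even in the family $\omega\cR\nabla U$, if $U$ may depend on
$\delta$ subject to a fixed Lipschitz bound
(Proposition~\ref{prop:family}).

Two forms of insensitivity survive. The total asymptotic energy error
increases by at most a constant depending on $U$ and $d$, however fast
the rotation (Theorem~\ref{thm:total}). With Poisson observation times no
asymptotic variance increases (Proposition~\ref{prop:poisson}).

The example behind \eqref{eq:intro} is a steady flow that carries a blob
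once around a closed orbit in each sampling interval. On a short part of
the orbit the flow corrugates the blob, and on leaving that part it
undoes the corrugation. Diffusion has little time to act on the fine
scales, but the observer sees them at every sampling instant. A
fine-scale statistic thus acquires the long memory of a coarse one.

Section~\ref{sec:methods} defines the estimator and the variance ratio.
Section~\ref{sec:theory} proves the bounds, Section~\ref{sec:examples}
treats the family $\omega\cR\nabla U$, and Section~\ref{sec:discussion}
discusses limitations and related work.

\section{Methods}\label{sec:methods}

\subsection{Problem formulation}

Unless stated otherwise, we assume the following.
\begin{itemize}
\item[(H1)] $d\ge2$, $U\in C^\infty(\T^d)$ is normalized by
$\int U\,dx=0$, and $0<\delta\le1$.
\item[(H2)] $b$ is a smooth vector field with $\nabla\cdot(e^Ub)=0$,
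and $X_0\sim\nu$.
\end{itemize}
Any other constant noise level reduces to \eqref{eq:sde} by rescaling
time and the drift. The letters $c$ and $C$ denote positive constants
that depend only on $U$ and $d$ and may change between occurrences.

\paragraph{Operators.}
Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product
and norm of complex $L^2(\nu)$, and $\cH$ for the subspace of functions
with $\nu$-mean zero. The generator of \eqref{eq:sde} is $-G$, where
\[
 G=A-b\cdot\nabla,\qquad A=-\Delta-\nabla U\cdot\nabla .
\]
The operator $A$ is self-adjoint on $\cH$, with
$\langle Au,u\rangle=\|\nabla u\|^2$ and eigenvalues
$0<\lambda_1\le\lambda_2\le\cdots$. The density of $\nu$ is bounded above
and below, so min--max comparison with the flat Laplacian gives
\begin{equation}\label{eq:weyl}
 \#\{i:\lambda_i\le\mu\}\le C\mu^{d/2},\qquad \mu>0.
\end{equation}
Put $\|f\|_{-1}=\|A^{-1/2}f\|$, so that
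$\|A\varphi\|_{-1}=\|\nabla\varphi\|$.

By (H2), $b\cdot\nabla$ is skew-symmetric on $\cH$, and it is $A$-bounded
with relative bound zero. We call $\tilde A$ a \emph{damping} of $A$ if
$\tilde A-A$ is a bounded nonnegative function of $A$. If
$\tilde A\ge a>0$, then $-(\tilde A-b\cdot\nabla)$ generates a strongly
continuous semigroup on $\cH$ that preserves real functions and has norm
at most $e^{-at}$.

\paragraph{Asymptotic variance.}
For real $f\in\cH$ let
\[
 V_b(f)=\lim_{n\to\infty}\frac1n\operatorname{Var}
 \sum_{j=0}^{n-1}f(X_{j\delta})
 =\sum_{j\in\Z}\langle e^{-|j|\delta G}f,f\rangle .
\]
Without rotation, $V_0(f)=\langle\coth(\delta A/2)f,f\rangle$. Since
$\max\{1,1/x\}\le\coth x\le1+1/x$ for $x>0$,
\begin{equation}\label{eq:V0}
 \max\Bigl\{\|f\|^2,\frac2\delta\|f\|_{-1}^2\Bigr\}
 \le V_0(f)\le\|f\|^2+\frac2\delta\|f\|_{-1}^2 .
\end{equation}

\subsection{The Galerkin estimator and the variance ratio}

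Let $\cT_\infty$ be the space of smooth real functions with Lebesgue mean
zero. Let $S\subset\cT_\infty$ be a finite-dimensional subspace, and put
$\hat\nu_n=n^{-1}\sum_{j<n}\boldsymbol\delta_{X_{j\delta}}$, the
empirical measure of the observations. The unregularized stationary
estimator of \cite[\S3.2]{nakano} is the element $\hat U_n\in S$ with
\begin{equation}\label{eq:est}
 \int(\nabla\hat U_n\cdot\nabla\varphi+\Delta\varphi)\,d\hat\nu_n=0
 \qquad\text{for all }\varphi\in S.
\end{equation}
We set $\hat U_n=0$ when this system is singular.

\begin{prop}[Limit law]\label{prop:clt}
If $U\in S$, then $\sqrt n(\hat U_n-U)$ converges in law to a centered
Gaussian element $Z_b$ of $S$, and
$\operatorname{Var}\langle\nabla Z_b,\nabla\varphi\rangle=V_b(A\varphi)$
for all $\varphi\in S$.
\end{prop}

\begin{proof}
Equation \eqref{eq:est} can be written as
$\int\nabla(\hat U_n-U)\cdot\nabla\varphi\,d\hat\nu_n
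=\int A\varphi\,d\hat\nu_n$.
The transition operator $P=e^{-\delta G}$ has norm less than one on
$\cH$. Hence the sampled chain is ergodic, and the empirical Gram matrix
converges almost surely to the positive definite population matrix.
For a stationary ergodic chain, the central limit theorem holds for every
function in $(I-P)L^2(\nu)$ \cite{gordin}, and here that space is $\cH$.
The Cram\'er--Wold device and Slutsky's lemma finish the proof.
\end{proof}

Every linear functional on $S$ equals
$\langle\nabla\,\cdot\,,\nabla\varphi\rangle$ for a unique
$\varphi\in S$, which does not depend on $b$. For an integer $M\ge1$, let
$\cT_M$ be the space of real trigonometric polynomials with frequencies
$0<|k|_\infty\le M$. Its dimension is $J=(2M+1)^d-1$. For
$1\le M\le\infty$ and $0\le\beta\le\infty$ define
\begin{equation}\label{eq:Lambda}
 \Lambda(\delta,\beta,M)=\sup_{\|b\|_\infty\le\beta}\
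 \sup_{0\ne\varphi\in\cT_M}\frac{V_b(A\varphi)}{V_0(A\varphi)},
 \qquad q=\min\{M,\delta^{-1/2}\},
\end{equation}
where $b$ runs over smooth rotations. When $M<\infty$ and $U\in\cT_M$,
this is the worst variance ratio for linear functionals of $\hat U_n$.
When $M=\infty$, $A\varphi$ runs over all nonzero smooth real functions
in $\cH$.

For finite $M$, Parseval's identity gives
$\|A\varphi\|\le CM\|\nabla\varphi\|$ on $\cT_M$. We combine this with
\eqref{eq:V0} when $q=M$, and use \eqref{eq:V0} alone when
$q=\delta^{-1/2}$. This gives a constant $C_1=C_1(U,d)$ with
\begin{equation}\label{eq:bern}
 \|f\|^2\le C_1\,\delta q^2\,V_0(f),\qquad f\in A\cT_M,\quad
 1\le M\le\infty .
\end{equation}

\section{Theoretical analysis}\label{sec:theory}

We first write $V_b$ as a sum over the frequencies $\xi_k=2\pi k/\delta$,
$k\in\Z$, which sampling cannot distinguish from zero. We then bound the
sum in two ways and construct rotations that attain the smaller bound.

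\subsection{Aliasing and a variational lower bound}

\begin{lem}[Aliasing formula]\label{lem:alias}
Let $\tilde A\ge a>0$ be a damping of $A$. Put
$\tilde G=\tilde A-b\cdot\nabla$ and $R_k=(\tilde G+i\xi_k)^{-1}$.
For real $f\in\cH$,
\begin{equation}\label{eq:alias}
 \frac2\delta\sum_{k\in\Z}\|\tilde A^{1/2}R_kf\|^2
 =\sum_{j\in\Z}\langle e^{-|j|\delta\tilde G}f,f\rangle
 \le\Bigl(1+\frac2{a\delta}\Bigr)\|f\|^2 .
\end{equation}
In particular, for $\tilde A=A$ the left side equals $V_b(f)$.
\end{lem}

\begin{proof}
The function $r(t)=\langle e^{-|t|\tilde G}f,f\rangle$ is real, even and
continuous, and $|r(t)|\le e^{-a|t|}\|f\|^2$. Summing this bound over
$t\in\delta\Z$ gives the inequality. The periodization
$\sum_jr(t+j\delta)$ is continuous, and its $k$th Fourier coefficient is
\[
 \frac1\delta\int_\R r(t)e^{-i\xi_kt}\,dt
 =\frac2\delta\operatorname{Re}\langle R_kf,f\rangle
 =\frac2\delta\|\tilde A^{1/2}R_kf\|^2 .
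\]
The last step uses $f=(\tilde G+i\xi_k)R_kf$ and skew-symmetry. The
coefficients are nonnegative, so Fej\'er's theorem at $t=0$ and monotone
convergence give the identity.
\end{proof}

\begin{lem}[Periodically transported test functions]\label{lem:var}
Let $g_t(x)$ be smooth, real and $\delta$-periodic in $t$. Suppose that
$\partial_tg+b\cdot\nabla g=0$ and that $g_0$ is not constant. Then, for
real $f\in\cH$,
\begin{equation}\label{eq:var}
 V_b(f)\ge\frac{2\langle f,g_0\rangle^2}
 {\int_0^\delta\|\nabla g_t\|^2\,dt}.
\end{equation}
\end{lem}

\begin{proof}
Expand $g_t=\sum_ke^{i\xi_kt}\hat g_k$, so that
$b\cdot\nabla\hat g_k+i\xi_k\hat g_k=0$. Let $u_k=(G+i\xi_k)^{-1}f$.
Integration by parts gives
\[
 \int f\hat g_k\,d\nu
 =\int\nabla u_k\cdot\nabla\hat g_k\,d\nu
 +\int u_k\,(b\cdot\nabla\hat g_k+i\xi_k\hat g_k)\,d\nu
 =\int\nabla u_k\cdot\nabla\hat g_k\,d\nu .
\]
We sum over $k$ and apply the Cauchy--Schwarz inequality,
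Lemma~\ref{lem:alias} and Parseval's identity:
\[
 \langle f,g_0\rangle^2
 \le\sum_k\|\nabla u_k\|^2\,\sum_k\|\nabla\hat g_k\|^2
 =\frac\delta2V_b(f)\cdot\frac1\delta\int_0^\delta\|\nabla g_t\|^2\,dt .
 \qedhere
\]
\end{proof}

\subsection{Two upper bounds}

The first bound involves the speed of the rotation. Its constants depend
on neither $U$ nor $d$.

\begin{prop}[Bound in terms of the speed]\label{prop:speed}
Let $\|b\|_\infty\le\beta<\infty$. For every integer $m\ge1$ and real
$f\in\cH$,
\begin{equation}\label{eq:speed}
 V_b(f)\le(2m-1)\frac2\delta\|f\|_{-1}^2
 +\Bigl(4+\frac{\beta^2\delta}{\pi^2m^2}\Bigr)\|f\|^2 .
\end{equation}
Consequently,
\begin{equation}\label{eq:universal}
 V_b(f)\le\bigl(5+2(\beta^2\delta)^{1/3}\bigr)V_0(f).
\end{equation}
\end{prop}

\begin{proof}
Step (i). Let $R_k=(G+i\xi_k)^{-1}$, $y\in\cH$ and $u=R_ky$. Pair the
equation $(G+i\xi_k)u=y$ with $u$. The real part gives
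\begin{equation}\label{eq:real}
 \|\nabla u\|\le\|y\|_{-1},\qquad \|\nabla u\|^2\le\|y\|\,\|u\| .
\end{equation}
By the first inequality, the terms of \eqref{eq:alias} with $|k|<m$
contribute at most the first term of \eqref{eq:speed}.

Step (ii). For $k\ne0$, the imaginary part and \eqref{eq:real} give
\[
 |\xi_k|\,\|u\|\le\beta\|\nabla u\|+\|y\|
 \le\frac{|\xi_k|}2\|u\|+\Bigl(\frac{\beta^2}{2|\xi_k|}+1\Bigr)\|y\| .
\]
Define $\mu$ by $1/\mu=\beta^2/\xi_m^2+2/\xi_m$. For $|k|\ge m$ we obtain
$\|R_ky\|\le\|y\|/\mu$. By \eqref{eq:real} again,
$\|\nabla R_ky\|^2\le\|y\|^2/\mu$.

Step (iii). Put $u_k'=(G+\mu+i\xi_k)^{-1}f$. Then
$R_kf=u_k'+\mu R_ku_k'$, so for $|k|\ge m$,
\[
 \|\nabla R_kf\|^2\le2\|\nabla u_k'\|^2+2\mu\|u_k'\|^2
 =2\|(A+\mu)^{1/2}u_k'\|^2 .
\]
By Lemma~\ref{lem:alias} with $\tilde A=A+\mu$, these terms contribute at
most
\[
 \Bigl(2+\frac4{\mu\delta}\Bigr)\|f\|^2
 =\Bigl(2+\frac4{\pi m}+\frac{\beta^2\delta}{\pi^2m^2}\Bigr)\|f\|^2 .
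\]
This proves \eqref{eq:speed}. By \eqref{eq:V0},
$V_b(f)\le(2m+3+\beta^2\delta/(\pi m)^2)V_0(f)$. The choice
$m=\lfloor(\beta^2\delta)^{1/3}/2\rfloor+1$ gives \eqref{eq:universal}.
\end{proof}

The second bound holds at every speed. It uses the fact that $A$ has few
small eigenvalues, which we raise one dyadic block at a time.

\begin{prop}[Bound in terms of the dimension]\label{prop:dim}
Let $f_1,\ldots,f_r\in\cH$ be real and orthonormal for $\|\cdot\|_{-1}$.
For every rotation $b$ and every $0<\mu\le1/\delta$,
\begin{equation}\label{eq:dim}
 \sum_{l=1}^rV_b(f_l)\le\frac6{\mu\delta}\sum_{l=1}^r\|f_l\|^2
 +\frac{C\mu^{d/2}}\delta .
\end{equation}
\end{prop}

\begin{proof}
Step (i). Put $\mu_j=2^j\lambda_1$ and $A_j=\max\{A,\mu_j\}$, in the
sense of the functional calculus, so that $A_0=A$. Let
$R_{j,k}=(A_j-b\cdot\nabla+i\xi_k)^{-1}$. Define
$F:\mathbb C^r\to\cH$ by $F\alpha=\sum_l\alpha_lf_l$, and set
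\[
 E_j=\Bigl(\frac2\delta\sum_k\|A_j^{1/2}R_{j,k}F\|_{\rm HS}^2\Bigr)^{1/2},
\]
where HS denotes the Hilbert--Schmidt norm. Let $j_*$ be the least
$j\ge0$ with $\mu_j\ge\mu$. Lemma~\ref{lem:alias} and $\mu\delta\le1$
give
\begin{equation}\label{eq:ends}
 E_0^2=\sum_lV_b(f_l),\qquad
 E_{j_*}^2\le\frac3{\mu\delta}\sum_l\|f_l\|^2 .
\end{equation}

Step (ii). Fix $j<j_*$, so that $\mu_j\delta\le1$, and let
$D_j=A_{j+1}-A_j$. Then $0\le D_j\le\mu_j$, and $D_j$ has rank at most
$C\mu_j^{d/2}$ by \eqref{eq:weyl}. Apply Lemma~\ref{lem:alias} with
$\tilde A=A_j$ to the images under $D_j$ of a real orthonormal
eigenbasis of $A$. Summing over the basis gives
\begin{equation}\label{eq:block}
 \frac2\delta\sum_k\|A_j^{1/2}R_{j,k}D_j\|_{\rm HS}^2
 \le\frac3{\mu_j\delta}\|D_j\|_{\rm HS}^2
 \le\frac{C\mu_j^{1+d/2}}\delta .
\end{equation}
Next, $u=R_{j+1,k}F\alpha$ satisfies
\[
 \|A_{j+1}^{1/2}u\|^2=\operatorname{Re}\langle F\alpha,u\rangle
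 \le|\alpha|\,\|A^{1/2}u\|\le|\alpha|\,\|A_{j+1}^{1/2}u\| .
\]
Since $A_{j+1}\ge\mu_j$, it follows that
$\|R_{j+1,k}F\|_{\rm op}\le\mu_j^{-1/2}$ for every $k$.

Step (iii). The resolvent identity reads
$R_{j,k}=R_{j+1,k}+R_{j,k}D_jR_{j+1,k}$. The triangle inequality,
$A_j\le A_{j+1}$ and Step (ii) therefore give
\[
 E_j\le E_{j+1}+C\delta^{-1/2}\mu_j^{d/4},\qquad j<j_* .
\]
Summing the geometric series, we get
$E_0\le E_{j_*}+C\delta^{-1/2}\mu^{d/4}$. Squaring and using
\eqref{eq:ends} proves \eqref{eq:dim}.
\end{proof}

\subsection{A resonant flow}

By Lemma~\ref{lem:var}, we need a periodically transported function whose
Dirichlet energy at time zero greatly exceeds its time average. In this
subsection $\|\cdot\|_2$ is the $L^2$ norm for Lebesgue measure, and
constants depend only on $d$.

\begin{lem}[Periodic corrugation]\label{lem:flow}
There is $K_0=K_0(d)$ with the following property. Let $K\ge K_0$ and
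$0<\ell\le K^{-1/d}$. Then there are a smooth field $w$ on $\T^d$ with
$\nabla\cdot w=0$ and a smooth real solution of
$\partial_sg+w\cdot\nabla g=0$, $1$-periodic in $s$ and with $g_0$ not
constant, such that
\begin{equation}\label{eq:flow}
 \|w\|_\infty\le CK\ell,\quad
 \int_0^1\|\nabla g_s\|_2^2\,ds\le\frac CK\|\nabla g_0\|_2^2,\quad
 \|D^2g_0\|_2\le\frac{C\sqrt K}\ell\|\nabla g_0\|_2 .
\end{equation}
If $K\ell\le1/8$, then $w$ is supported in a closed ball of radius $3/8$.
\end{lem}

\begin{proof}
We take $K_0\ge8^d$, so that $\ell\le1/8$, and put $L=\sqrt K$.

Step (i): a corrugating map.
Write $B_\rho$ for the ball of radius $\rho$ about the origin of $\R^d$.
Fix $\chi\in C_c^\infty(B_1)$ with $\chi=1/8$ on $B_{1/2}$, and a nonzero
real $\gamma\in C_c^\infty(B_{1/4})$. Let
$\psi=L^{-1}\chi(x)\sin(Lx_2)$, and let $H$ be the time-one map of the
field $(\partial_2\psi,-\partial_1\psi,0,\ldots,0)$. It preserves volume
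and is the identity outside a compact subset of $B_1$.

In the coordinates $y=Tx$, where $T=\operatorname{diag}(1,L,1,\ldots,1)$,
the field becomes
\[
 \bigl(\chi\cos y_2+L^{-1}\partial_2\chi\,\sin y_2,\
 -\partial_1\chi\,\sin y_2,\ 0,\ldots,0\bigr),
\]
with $\chi$ and its derivatives evaluated at $T^{-1}y$. This is bounded
in $C^1$ uniformly in $L\ge1$. By Gronwall's inequality,
$H=T^{-1}\tilde HT$, where $\tilde H$ and $\tilde H^{-1}$ have uniformly
bounded first derivatives. Since $\|T\|=L$, $\|T^{-1}\|\le1$ and
$Te_1=e_1$,
\begin{equation}\label{eq:H}
 |DH|+|D(H^{-1})|\le CL,\qquad |\partial_1H|\le C .
\end{equation}
Trajectories starting in $B_{1/4}$ stay in $B_{3/8}$ up to time one, and
$\chi$ is constant there. Hence $H(x)=x+\frac18\cos(Lx_2)e_1$ on
$B_{1/4}$, and on all of $\R^d$,
\[
 \gamma\circ H^{-1}(x)=\gamma\bigl(x-\tfrac18\cos(Lx_2)e_1\bigr).
\]
By the Riemann--Lebesgue lemma,
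$L^{-2}\|\partial_2(\gamma\circ H^{-1})\|_2^2
\to\|\partial_1\gamma\|_2^2/128>0$ as $L\to\infty$. For $K_0$ large we
thus have
\begin{equation}\label{eq:peak}
 \|\nabla(\gamma\circ H^{-1})\|_2\ge cL,\qquad
 \|D^2(\gamma\circ H^{-1})\|_2\le CL^2 .
\end{equation}

Step (ii): a carrier flow.
We construct a smooth divergence-free field $v$ on $\T^d$, with flow
$\Phi_s$, and a ball $Q$ of radius $\ell$ and center $x_0$, such that:
\begin{itemize}
\item[(a)] $\|v\|_\infty\le CK\ell$, $v(x_0)\ne0$, and
$|v-v(x_0)|\le C\ell$ on $Q$;
\item[(b)] each $\Phi_s$ is a rigid motion on $Q$, and $\Phi_1$ is the
identity on $Q$;
\item[(c)] the set
$\mathcal I=\{s\in[-\frac12,\frac12]:\Phi_s(Q)\cap Q\ne\emptyset\}$ has
measure at most $C/K$.
\end{itemize}

Suppose first that $\rho:=K\ell\le1/8$. Fix a smooth $\eta$ equal to $1$
on $[0,2]$ and to $0$ on $[3,\infty)$. On $[-\frac12,\frac12]^d$ put
\[
 v(x)=2\pi\,\eta(|x|/\rho)\,(x_2,-x_1,0,\ldots,0),\qquad x_0=\rho e_2 .
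\]
This field is divergence-free, and its flow on $B_{2\rho}\supset Q$ is a
rigid rotation of period one. This gives (a) and (b). If
$s\in\mathcal I$, then $2\rho|\sin\pi s|\le2\ell$, so $|s|\le1/(2K)$.
This gives (c).

Suppose next that $K\ell>1/8$. Put
\[
 p=\lfloor1/(4\ell)\rfloor,\qquad
 N=\min\{\lceil K\ell\rceil,\,p^{d-1}\},\qquad
 v_i=\min\{p^{i-1},N\}\quad(1\le i\le d).
\]
Let $v$ be this constant integer vector, and let $x_0=0$. Since
$K\ell\le\ell^{1-d}\le(8p)^{d-1}$, we have
$8^{1-d}K\ell\le N\le9K\ell$. This gives (a), and (b) is clear.
If $s\in\mathcal I$, then each $sv_i$ is within $2\ell$ of an integer.
Therefore $|sv_i|\le1/2$ implies $|sv_i|\le2\ell$, which for $i<d$
implies $|sv_{i+1}|\le2p\ell\le1/2$. Starting from $v_1=1$, induction
gives $|s|N=|sv_d|\le2\ell$. This proves (c).

Step (iii): conjugation.
Choose an orthogonal matrix $O$ with $Oe_1$ parallel to $v(x_0)$, and let
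$\iota(x)=x_0+\ell Ox$, which maps $B_1$ onto $Q$. On $Q$ put
$h=\iota\circ H\circ\iota^{-1}$ and $\gamma_Q=\gamma\circ\iota^{-1}$.
Extend $h$ by the identity and $\gamma_Q$ by zero. Define
\[
 w=(Dh\,v)\circ h^{-1},\qquad g_s=\gamma_Q\circ\Phi_{-s}\circ h^{-1}.
\]
The flow of $w$ is $h\circ\Phi_s\circ h^{-1}$, so $w$ is divergence-free
and transports $g$. By (b), $g$ is $1$-periodic.

Outside $Q$ we have $w=v$, which gives the claim about the support. On
$Q$, \eqref{eq:H} and (a) give
\[
 |Dh\,v|\le|Dh\,v(x_0)|+|Dh|\,|v-v(x_0)|\le CK\ell+CL\ell\le CK\ell .
\]
This proves the first inequality in \eqref{eq:flow}. Rescaling
\eqref{eq:peak} gives
\[
 \|\nabla g_0\|_2^2\ge cK\ell^{d-2},\qquad
 \|D^2g_0\|_2^2\le CK^2\ell^{d-4},
\]
and the third inequality follows.

By (b), $\|\nabla(\gamma_Q\circ\Phi_{-s})\|_2^2\le C\ell^{d-2}$ for all
$s$. If $s\in[-\frac12,\frac12]\setminus\mathcal I$, then
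$\gamma_Q\circ\Phi_{-s}$ vanishes on $Q$ and therefore equals $g_s$. If
$s\in\mathcal I$, composition with $h^{-1}$ multiplies its energy by at
most $CL^2=CK$. By (c),
$\int_0^1\|\nabla g_s\|_2^2\,ds\le C\ell^{d-2}$, which proves the second
inequality.
\end{proof}

\subsection{The worst-case variance ratio}

\begin{thm}[Sharp order of the inflation]\label{thm:main}
Assume {\rm(H1)}. For $0\le\beta\le\infty$ and $1\le M\le\infty$ put
\[
 q=\min\{M,\delta^{-1/2}\},\qquad
 K_*=\min\bigl\{(\beta\delta q)^{2/3},\,q^{2d/(d+2)}\bigr\}.
\]
There are constants $c,C>0$, depending only on $U$ and $d$, such that
\[
 c\,(1+K_*)\le\Lambda(\delta,\beta,M)\le C\,(1+K_*).
\]
\end{thm}

\begin{proof}
Step (i): upper bound.
Let $f\in A\cT_M$ with $\|f\|_{-1}=1$. If $\beta<\infty$, then
\eqref{eq:speed}, \eqref{eq:V0} and \eqref{eq:bern} give
\[
 V_b(f)/V_0(f)\le2m+3+C(\beta\delta q)^2/m^2 .
\]
Take $m=\lfloor(\beta\delta q)^{2/3}\rfloor+1$. For any $\beta$,
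\eqref{eq:dim} with $r=1$ gives in the same way
\[
 V_b(f)/V_0(f)\le C\bigl(q^2/\mu+\mu^{d/2}\bigr).
\]
Take $\mu=q^{4/(d+2)}$, which is allowed because
$1\le q\le\delta^{-1/2}$. The smaller of the two bounds is at most
$C(1+K_*)$.

Step (ii): choice of the rotation.
Let $\varepsilon\in(0,1)$ be a constant depending only on $U$ and $d$, to
be fixed below. The choice $b=0$ shows that $\Lambda\ge1$, so we may
assume that $\varepsilon^2K_*\ge K_0$. Put
\[
 K=\varepsilon^2K_*,\qquad \ell=\sqrt{K_*}/q .
\]
From $K_*\le q^{2d/(d+2)}$ we get $\ell\le K_*^{-1/d}\le K^{-1/d}$, so
Lemma~\ref{lem:flow} provides $w$ and $g$. Note that
$\sqrt K/\ell=\varepsilon q\ge1$.

By Moser's theorem \cite{moser}, two smooth positive probability
densities on $\T^d$ are related by a smooth diffeomorphism. Fix one,
$\Theta$, that pushes Lebesgue measure forward to $\nu$. It depends only
on $U$. Define
\[
 b=\delta^{-1}(D\Theta\,w)\circ\Theta^{-1},\qquad
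 \tilde g_t=g_{t/\delta}\circ\Theta^{-1}.
\]
The flow of $b$ preserves $\nu$, so $b$ is a rotation, and $\tilde g$
satisfies the hypotheses of Lemma~\ref{lem:var}. Write
$\mathcal D=\|\nabla\tilde g_0\|^2$. By \eqref{eq:flow} and the chain
rule, with $C$ independent of $\varepsilon$,
\begin{gather*}
 \|b\|_\infty\le\frac{C\varepsilon^2K_*^{3/2}}{\delta q}
 \le C\varepsilon^2\beta,\\
 \int_0^\delta\|\nabla\tilde g_t\|^2\,dt\le\frac{C\delta\mathcal D}K,
 \qquad \|D^2\tilde g_0\|\le C\varepsilon q\sqrt{\mathcal D}.
\end{gather*}

Step (iii): choice of the functional.
Let $\varphi\in\cT_M$ be the part of the Fourier series of $\tilde g_0$
with frequencies $0<|k|_\infty\le M$. If $M=\infty$, then
$\nabla\varphi=\nabla\tilde g_0$. Otherwise Parseval's identity gives
\[
 \|\nabla(\tilde g_0-\varphi)\|\le CM^{-1}\|D^2\tilde g_0\|
 \le C\varepsilon\sqrt{\mathcal D}.
\]
Fix $\varepsilon$ so small that $\|b\|_\infty\le\beta$ and
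$\|\nabla(\tilde g_0-\varphi)\|\le\frac12\sqrt{\mathcal D}$. Then
$\langle A\varphi,\tilde g_0\rangle
=\langle\nabla\varphi,\nabla\tilde g_0\rangle\ge\mathcal D/2$, and
Lemma~\ref{lem:var} yields
\[
 V_b(A\varphi)\ge cK\mathcal D/\delta .
\]
On the other hand, $\|\nabla\varphi\|\le\frac32\sqrt{\mathcal D}$ and
$\|A\varphi\|\le C(\|D^2\tilde g_0\|+\|\nabla\tilde g_0\|)
\le Cq\sqrt{\mathcal D}$. Since $q^2\le1/\delta$, \eqref{eq:V0} gives
$V_0(A\varphi)\le C\mathcal D/\delta$. Hence
$\Lambda\ge cK=c\varepsilon^2K_*$, as required.
\end{proof}

\subsection{Total energy error and Poisson sampling}

Let $M<\infty$, and let $\varphi_1,\ldots,\varphi_J$ be a basis of
$\cT_M$ whose gradients are orthonormal in $L^2(\nu)$. The trace
\[
 \mathcal E_b=\sum_{l=1}^JV_b(A\varphi_l)
\]
does not depend on the choice of this basis. When $U\in\cT_M$,
Proposition~\ref{prop:clt} identifies it with the asymptotic energy error
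$\mathbb E\|\nabla Z_b\|^2$.

\begin{thm}[Uniform bound on the energy error]\label{thm:total}
Under {\rm(H1)} and {\rm(H2)}, for every finite $M$,
\[
 \mathcal E_b\le CJ(M^2+\delta^{-1}),\qquad
 \mathcal E_0\ge cJ(M^2+\delta^{-1}).
\]
In particular $\mathcal E_b\le C\mathcal E_0$, with $C$ independent of
$b$, $\delta$ and $M$.
\end{thm}

\begin{proof}
Apply Proposition~\ref{prop:dim} with $f_l=A\varphi_l$ and $\mu=q^2$.
Since $\|f_l\|\le CM$ and $q^d\le J$, we get
$\mathcal E_b\le CJM^2/(q^2\delta)+CJ/\delta$. This is the first
inequality.

By \eqref{eq:V0},
$\mathcal E_0\ge\max\{\sum_l\|A\varphi_l\|^2,\,2J/\delta\}$. The subspace
of $\cT_M$ with frequencies $|k|_\infty>M/2$ has dimension at least
$J/2$, so we may choose at least $J/2$ of the $\varphi_l$ in it. Each of
them satisfies $\|\varphi_l\|\le C/M$ and
$\langle A\varphi_l,\varphi_l\rangle=1$. Hence $\|A\varphi_l\|\ge cM$,
and the second inequality follows.
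\end{proof}

\begin{rem}[Few directions are affected]
Suppose that $V_b(A\varphi)\ge\Gamma V_0(A\varphi)$ on an $r$-dimensional
subspace of $\cT_M$, where $\Gamma\ge12C_1$. Apply \eqref{eq:dim} to its
image under $A$, with $\mu=12C_1q^2/\Gamma$. By \eqref{eq:bern}, the
first term on the right is at most $\frac\Gamma2\sum_lV_0(f_l)$. Since
$\sum_lV_0(f_l)\ge2r/\delta$, we obtain $r\le Cq^d\,\Gamma^{-(d+2)/2}$.
\end{rem}

\begin{prop}[Poisson observation times]\label{prop:poisson}
Let the gaps between observations be independent exponential variables
of mean $\delta$, independent of $X$. Let $V_b^{\rm P}$ be the resulting
asymptotic variance. For every rotation $b$ and real $f\in\cH$,
\[
 V_b^{\rm P}(f)\le V_0^{\rm P}(f)\le2V_0(f).
\]
\end{prop}

\begin{proof}
The sampled chain has transition operator $P=(I+\delta G)^{-1}$, and
$\sum_{j\ge1}P^j=(\delta G)^{-1}$ on $\cH$. Hence
\[
 V_b^{\rm P}(f)=\|f\|^2+\frac2\delta\langle G^{-1}f,f\rangle
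 =\|f\|^2+\frac2\delta\|\nabla G^{-1}f\|^2
 \le\|f\|^2+\frac2\delta\|f\|_{-1}^2
\]
by \eqref{eq:real}, with equality for $b=0$. Now use \eqref{eq:V0}.
\end{proof}

\section{Examples}\label{sec:examples}

We return to the planar family $b=\omega\cR\nabla U$ of
\cite[\S4.2]{nakano}, where
$\cR=\bigl(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\bigr)$. The
first example is on $\R^2$ and does not use the results above.

\begin{ex}[A Gaussian model]
Let $U=-\frac12(x_1^2+\kappa x_2^2)$ with $\kappa>1$, and take
$\omega=2\pi/(\delta\sqrt\kappa)$. In the coordinates
$y=(x_1,\sqrt\kappa\,x_2)$ the invariant law is standard normal. The
sampled chain is autoregressive with matrix
\[
 \exp\bigl(-2\pi\cR-\delta\operatorname{diag}(1,\kappa)\bigr)
 =\Bigl(1-\frac{1+\kappa}2\,\delta\Bigr)I+O(\delta^2),
\]
because Duhamel's formula averages the diagonal matrix over one full
turn. As $\delta\to0$, we get $V_b(y_2)\sim4/((1+\kappa)\delta)$, whereas
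$V_0(y_2)\sim2/(\kappa\delta)$. The ratio tends to
$2\kappa/(1+\kappa)>1$.
\end{ex}

For nonquadratic potentials the same family attains the order of the
universal bound \eqref{eq:universal}.

\begin{prop}[Unbounded inflation for $b=\omega\cR\nabla U$]
\label{prop:family}
There is an absolute constant $C_2$ with the following property. For all
sufficiently small $\delta$ there are $U,\varphi\in\cT_\infty$ on $\T^2$,
with $\|\nabla U\|_\infty\le C_2$ and $\varphi\ne0$, such that
$b=\delta^{-1}\cR\nabla U$ satisfies
\[
 C_2^{-1}\delta^{-1/3}\le\frac{V_b(A\varphi)}{V_0(A\varphi)}
 \le C_2\,\delta^{-1/3}.
\]
\end{prop}

\begin{proof}
All constants in this proof are absolute. Apply Lemma~\ref{lem:flow} with
$d=2$, $K=\delta^{-1/3}$ and $\ell=1/(8K)$. The field $w$ is
divergence-free and supported in a disc of radius $3/8$, so it has a
stream function that is constant outside the disc. Thus $w=\cR\nabla U$
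for some $U\in\cT_\infty$, and $\|\nabla U\|_\infty=\|w\|_\infty\le C$.
In particular, the density of $\nu$ lies between two absolute constants.
The field $b=w/\delta$ is a rotation, since it is divergence-free and
orthogonal to $\nabla U$.

Let $\varphi=g_0-\int g_0\,dx$. Lemma~\ref{lem:var} applied to
$g_{t/\delta}$, together with \eqref{eq:flow}, gives
$V_b(A\varphi)\ge cK\|\nabla\varphi\|^2/\delta$. Since
$\sqrt K/\ell=8\delta^{-1/2}$, we also have
$\|A\varphi\|\le C\delta^{-1/2}\|\nabla\varphi\|$. By \eqref{eq:V0},
$V_0(A\varphi)\le C\|\nabla\varphi\|^2/\delta$, which proves the lower
bound. The upper bound is \eqref{eq:universal} with $\beta=C/\delta$.
\end{proof}

By Proposition~\ref{prop:clt}, the Galerkin estimator suffers this loss
on every basis whose span contains $U$ and $\varphi$.

\section{Discussion and conclusion}\label{sec:discussion}

\subsection{Interpretation and limitations}

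Theorem~\ref{thm:main} is a worst-case statement. The rotation that
attains it is tuned to the sampling interval, and by \eqref{eq:universal}
a large loss requires the advective step $\beta\delta$ to be much longer
than the diffusive step $\sqrt\delta$. There is no conflict with the
experiment in \cite{nakano}, which reports an integrated error at
moderate speeds. Theorem~\ref{thm:total} supports that experiment's
conclusion for the energy norm on the torus. What fails is a uniform
guarantee for individual functionals. In particular, standard errors
computed from the reversible model need not be conservative.

Our variances are limits as $n\to\infty$ with $b$, $\delta$ and $M$
fixed. The lower bounds concern empirical averages and the estimator
\eqref{eq:est}. They are not information bounds for estimators that also
use the transitions.

\subsection{Comparison with existing results}

The closest results are the continuous-time variance reduction theorems
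of \cite{hwang15,reybellet,duncan}; see \cite{ali} for a recent
extension. In our notation they bound the term $k=0$ of
\eqref{eq:alias}, and the first inequality in \eqref{eq:real} is the
standard argument for this. The discrete-time comparison in \cite{chen}
is between a transition matrix and its symmetric part. It does not apply
here, because the symmetric part of $e^{-\delta G}$ is generally not
$e^{-\delta A}$. The numerical cost of fast rotations studied in
\cite{duncan,zhu} comes from approximating the dynamics, whereas our
observations come from the exact diffusion.

Several ingredients are classical. Lemma~\ref{lem:alias} is the aliasing
formula for a stationary process. Proposition~\ref{prop:poisson} combines
the continuous-time theorem with the alias-free property of Poisson
sampling \cite{shapiro}. Lemma~\ref{lem:var} is a time-periodic relative
of the variational bounds for effective diffusivity in \cite{fannjiang},
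and its denominator is the Dirichlet form of Froyland's dynamic Laplacian
\cite{froyland}, up to normalization. The contributions of this paper are
Propositions~\ref{prop:speed} and \ref{prop:dim}, the flow of
Lemma~\ref{lem:flow}, and the sharp orders that follow from them.

\subsection{Summary and extensions}

Under regular sampling on the torus, a stationarity-preserving rotation
increases the asymptotic energy error of the trigonometric Galerkin
estimator by at most a constant factor. It can multiply the variance of a
single functional by the factor \eqref{eq:intro}, and by no larger order.
We have not determined the saturation exponent for confining potentials
on $\R^d$, where \eqref{eq:weyl} changes. Nor have we determined the
sharp loss for schedules between regular and Poisson sampling.

\begin{thebibliography}{99}
\setlength{\itemsep}{-1pt}

\bibitem{ali}
P.~Ali, X.~Wang, Y.~Wang and L.~Zhu,
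Accelerating non-smooth and heavy-tailed sampling,
preprint, 2026, arXiv:2610.11139.

\bibitem{chen}
T.-L.~Chen and C.-R.~Hwang,
Accelerating reversible Markov chains,
\emph{Statist.\ Probab.\ Lett.}, 83 (2013), 1956--1962.

\bibitem{duncan}
A.~B.~Duncan, T.~Leli\`evre and G.~A.~Pavliotis,
Variance reduction using nonreversible Langevin samplers,
\emph{J.\ Stat.\ Phys.}, 163 (2016), 457--491.

\bibitem{fannjiang}
A.~Fannjiang and G.~Papanicolaou,
Convection enhanced diffusion for periodic flows,
\emph{SIAM J.\ Appl.\ Math.}, 54 (1994), 333--408.

\bibitem{froyland}
G.~Froyland,
Dynamic isoperimetry and the geometry of Lagrangian coherent structures,
\emph{Nonlinearity}, 28 (2015), 3587--3622.

\bibitem{gordin}
M.~I.~Gordin and B.~A.~Lif\v{s}ic,
The central limit theorem for stationary Markov processes,
\emph{Soviet Math.\ Dokl.}, 19 (1978), 392--394.

\bibitem{hansen}
L.~P.~Hansen and J.~A.~Scheinkman,
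Back to the future: generating moment implications for continuous-time
Markov processes,
\emph{Econometrica}, 63 (1995), 767--804.

\bibitem{hwang05}
C.-R.~Hwang, S.-Y.~Hwang-Ma and S.-J.~Sheu,
Accelerating diffusions,
\emph{Ann.\ Appl.\ Probab.}, 15 (2005), 1433--1444.

\bibitem{hwang15}
C.-R.~Hwang, R.~Normand and S.-J.~Wu,
Variance reduction for diffusions,
\emph{Stochastic Process.\ Appl.}, 125 (2015), 3522--3540.

\bibitem{hyvarinen}
A.~Hyv\"arinen,
Estimation of non-normalized statistical models by score matching,
\emph{J.\ Mach.\ Learn.\ Res.}, 6 (2005), 695--709.

\bibitem{moser}
J.~Moser,
On the volume elements on a manifold,
\emph{Trans.\ Amer.\ Math.\ Soc.}, 120 (1965), 286--294.

\bibitem{nakano}
Y.~Nakano,
An inverse-stochastic-control Galerkin estimator for drift potentials,
preprint, 2026, arXiv:2610.04268.

\bibitem{reybellet}
L.~Rey-Bellet and K.~Spiliopoulos,
Irreversible Langevin samplers and variance reduction: a large deviations
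approach,
\emph{Nonlinearity}, 28 (2015), 2081--2103.

\bibitem{shapiro}
H.~S.~Shapiro and R.~A.~Silverman,
Alias-free sampling of random noise,
\emph{J.\ Soc.\ Indust.\ Appl.\ Math.}, 8 (1960), 225--248.

\bibitem{zhu}
Q.~J.~Zhu, Y.~Marzouk, K.~Spiliopoulos and B.~Zhang,
Optimizing irreversible perturbations of the unadjusted Langevin
algorithm,
preprint, 2026, arXiv:2606.05324.

\end{thebibliography}
\end{document}
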